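# A Short Convergence Proof for an Algorithm for Equilibrium Points and Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Kang, and Kwun proved that an anchored iteration in a Hilbert space converges strongly to a common solution, assumed to exist, of a monotone equilibrium problem with an inverse-strongly monotone term and a nonexpansive fixed point problem. We give a short proof of their theorem from a single inequality. It needs no a priori bound on the iterates and no lemma on real sequences. It also shows that their condition on successive step sizes can be omitted.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\Theta : C\times C\to\mathbb R$ and $\Phi : C\to H$, the equilibrium problem asks for a point $w\in C$ with

$$\Theta(w,y)+\langle \Phi w,\,y-w\rangle\ge 0,\quad \forall y\in C. \tag{1}$$

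We write $EP$ for its solution set and $F(S)$ for the fixed point set of a mapping $S$. The bifunction is subject to the standard conditions, for all $x,y,z\in C$:

- (C1) $\Theta(x,x)=0$;
- (C2) $\Theta(x,y)+\Theta(y,x)\le 0$;
- (C3) $\limsup_{t\downarrow 0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (C4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

For $\rho>0$ and $x\in H$, the resolvent $T_\rho x$ is the point $z\in C$ satisfying

$$\Theta(z,y)+\frac1\rho\langle y-z,\,z-x\rangle\ge 0,\quad\forall y\in C. \tag{2}$$

Under (C1)–(C4) there is exactly one such point [1, 2]. This fact serves only to define the algorithms below. Our proof uses nothing about $T_\rho$ except the defining inequality (2).

S. Takahashi and W. Takahashi [3] gave an anchored iteration that converges strongly to a point of $F(S)\cap EP$, and Zhang and Wang [4] removed one of its conditions. Guo, Kang, and Kwun placed a variable anchor inside the resolvent and obtained the following result. We write $\sigma,\alpha_n,\beta_n$ for their $\varsigma,\varsigma_n,\varpi_n$.

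**Theorem 1** (see [5, Theorem 10]). *Assume that $\Theta$ satisfies (C1)–(C4), $\Phi:C\to H$ is $\sigma$-inverse-strongly monotone, $S:C\to C$ is nonexpansive, and $F(S)\cap EP\neq\emptyset$. Take $x_0\in C$ and $\{u_n\}\subset H$, and define*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\,ST_{\rho_n}\big[(1-\alpha_n)x_n+\alpha_nu_n-\rho_n\Phi x_n\big],\quad n\ge0, \tag{3}$$

*where $\alpha_n,\beta_n\in(0,1)$ and*

- *(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(ii) $0<c\le\beta_n\le d<1$;*
- *(iii) $a(1-\alpha_n)\le\rho_n\le b(1-\alpha_n)$ with $0<a\le b<2\sigma$, and $\rho_{n+1}-\rho_n\to0$;*
- *(iv) $u_n\to u$.*

*Then $x_n\to P_{F(S)\cap EP}(u)$ in norm.*

The proof in [5] uses six lemmas and forty numbered displays. It bounds the iterates, compares consecutive resolvents, and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [6]. It then shows in turn that several residuals vanish, and ends with Xu's recursion lemma [7].

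For related iterations, the shortest route known to us comes from Maingé [8]. One bounds the iterates and derives two estimates, one for the residuals and one of Xu's type. One then distinguishes two cases according to the behavior of the distance to the solution; see Aoyama, Kimura, and Kohsaka [9]. Saejung and Yotkaew [10] put the case distinction into a lemma on real sequences, and a related lemma appears in the recent work [11].

*Remark 2.* Our argument dispenses with the preliminary bound, the second estimate, the recursion lemma, and the case distinction. We examine only the steps at which the squared distance to the solution fails to drop by a prescribed nonsummable amount. There must be infinitely many such steps. Along them, one estimate gives boundedness, vanishing residuals, and closeness to the solution. Every other step reduces the distance.

The purpose of this paper is to prove Theorem 1 in this way, under weaker conditions on the parameters. The idea of looking back to the last exceptional step is borrowed from Maingé [8], and a similar device occurs in Solodov [12]. Testing the residuals only along subsequences with little decrease is the idea of [10]. The simplification comes from combining the threshold (10) with the coercive term $h_n$ in (9), and from using (6) both to estimate distances and to identify weak limits.

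## 2. Preliminaries

A mapping $S:C\to C$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$. For $\sigma>0$, a mapping $\Phi:C\to H$ is *$\sigma$-inverse-strongly monotone* if

$$\langle\Phi x-\Phi y,\,x-y\rangle\ge\sigma\|\Phi x-\Phi y\|^2,\quad\forall x,y\in C. \tag{4}$$

Such a mapping is monotone and $(1/\sigma)$-Lipschitz.

We use three textbook facts about Hilbert spaces.

- Every bounded sequence has a weakly convergent subsequence.
- Closed convex sets are weakly closed. Hence convex lower semicontinuous functions on $C$ are weakly lower semicontinuous.
- The projection $p=P_K(u)$ onto a nonempty closed convex set $K$ satisfies $\langle u-p,w-p\rangle\le0$ for all $w\in K$.

With $\Theta,\Phi,S$ as in Theorem 1, put $\Omega=F(S)\cap EP$ and, for $y,z\in C$,

$$G(y,z)=\Theta(y,z)+\langle\Phi y,\,z-y\rangle,\qquad D(y,z)=\|z-Sy\|^2-\|z-y\|^2. \tag{5}$$

Both functions are convex and lower semicontinuous in $z$, the second being continuous and affine. The next lemma combines Minty's classical argument [13] (see also [1]) with the observation behind the usual proof of the demiclosedness principle (compare [14]).

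**Lemma 3.** *A point $w\in C$ belongs to $\Omega$ if and only if $G(y,w)\le0$ and $D(y,w)\le0$ for all $y\in C$. In particular, $\Omega$ is closed and convex.*

*Proof.* Let $w\in\Omega$. By monotonicity and (1), $G(y,w)\le-G(w,y)\le0$. Since $Sw=w$ and $S$ is nonexpansive, $D(y,w)\le0$.

Conversely, $D(w,w)\le0$ gives $Sw=w$. For $y\in C$ and $t\in(0,1)$, the point $y_t=ty+(1-t)w$ satisfies

$$0=G(y_t,y_t)\le t\,G(y_t,y)+(1-t)\,G(y_t,w)\le t\,G(y_t,y).$$

Divide by $t$ and let $t\downarrow0$. By (C3) and the continuity of $\Phi$, we get $G(w,y)\ge0$, which is (1). □

## 3. Main Results

The following theorem contains Theorem 1, because conditions (i) and (ii) there give $\sum_n(1-\beta_n)\alpha_n\ge(1-d)\sum_n\alpha_n=\infty$.

**Theorem 4.** *Assume that $\Theta$ satisfies (C1)–(C4), $\Phi:C\to H$ is $\sigma$-inverse-strongly monotone, $S:C\to C$ is nonexpansive, and $\Omega=F(S)\cap EP\ne\emptyset$. Let $\{x_n\}$ be given by (3), where $x_0\in C$, $\alpha_n,\beta_n\in(0,1)$, and*

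- *(i) $\alpha_n\to0$ and $\sum_n(1-\beta_n)\alpha_n=\infty$;*
- *(ii) $\beta_n\ge c>0$;*
- *(iii) $a(1-\alpha_n)\le\rho_n\le b(1-\alpha_n)$ with $0<a\le b<2\sigma$;*
- *(iv) $u_n\to u$ in $H$.*

*Then $x_n\to p=P_\Omega(u)$ in norm.*

The proof consists of four conclusions. Put

$$z_n=T_{\rho_n}\big[(1-\alpha_n)x_n+\alpha_nu_n-\rho_n\Phi x_n\big],\qquad s_n=\|x_n-p\|^2,$$

$$t_n=\frac{\alpha_n}{1-\alpha_n}\to0,\qquad \lambda_n=\frac{\rho_n}{1-\alpha_n}\in[a,b].$$

**Conclusion 1.** For all $y\in C$ and $n\ge0$,

$$\lambda_nG(y,z_n)\le\langle x_n-z_n,\,z_n-y\rangle-t_n\langle z_n-u_n,\,z_n-y\rangle+\frac b{4\sigma}\|x_n-z_n\|^2. \tag{6}$$

*Proof.* Write (2) for $z_n$, multiply by $\lambda_n$, and use (C2). This gives

$$\lambda_n\Theta(y,z_n)\le\big\langle x_n-z_n-t_n(z_n-u_n)-\lambda_n\Phi x_n,\;z_n-y\big\rangle. \tag{7}$$

By (4), the vector $v=\Phi x_n-\Phi y$ satisfies the standard estimate

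$$
\begin{aligned}
-\langle v,z_n-y\rangle&=\langle v,x_n-z_n\rangle-\langle v,x_n-y\rangle\\
&\le\|v\|\,\|x_n-z_n\|-\sigma\|v\|^2\le\frac1{4\sigma}\|x_n-z_n\|^2.
\end{aligned}\tag{8}
$$

Add $\lambda_n\langle\Phi y,z_n-y\rangle$ to both sides of (7), and apply (8) and $\lambda_n\le b$. □

**Conclusion 2.** With $\kappa=1-b/(2\sigma)>0$ and $h_n=\langle z_n-u_n,\,z_n-p\rangle$,

$$\frac{s_n-s_{n+1}}{1-\beta_n}\ge\kappa\|x_n-z_n\|^2+c\|x_n-Sz_n\|^2+2t_nh_n. \tag{9}$$

*Proof.* Take $y=p$ in (6). The left side is nonnegative because $p\in EP$. Since $2\langle x_n-z_n,z_n-p\rangle=s_n-\|z_n-p\|^2-\|x_n-z_n\|^2$, we obtain

$$s_n-\|z_n-p\|^2\ge\kappa\|x_n-z_n\|^2+2t_nh_n.$$

Expanding the squared norm of $x_{n+1}-p=\beta_n(x_n-p)+(1-\beta_n)(Sz_n-p)$ gives

$$\frac{s_n-s_{n+1}}{1-\beta_n}=s_n-\|Sz_n-p\|^2+\beta_n\|x_n-Sz_n\|^2.$$

Now (9) follows from $\|Sz_n-p\|\le\|z_n-p\|$ and $\beta_n\ge c$. □

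Fix $\varepsilon>0$, and let $J$ be the set of indices $n$ for which

$$s_n-s_{n+1}\le2\varepsilon(1-\beta_n)t_n. \tag{10}$$

The set $J$ is infinite. Otherwise $\sum_n(1-\beta_n)t_n=\infty$, which holds by (i), would force $s_n\to-\infty$.

**Conclusion 3.** $\displaystyle\limsup_{n\to\infty,\ n\in J}s_{n+1}\le\varepsilon$.

*Proof.* Throughout this proof, $n$ runs through $J$. By (9) and (10),

$$\kappa\|x_n-z_n\|^2+c\|x_n-Sz_n\|^2\le2t_n(\varepsilon-h_n). \tag{11}$$

In particular $h_n\le\varepsilon$, that is,

$$\|z_n-p\|^2\le\varepsilon+\langle u_n-p,\,z_n-p\rangle. \tag{12}$$

Since $\{u_n\}$ is bounded, (12) shows that $\{z_n\}_{n\in J}$ is bounded, and hence so is $\{h_n\}_{n\in J}$. As $t_n\to0$, (11) yields $x_n-z_n\to0$ and $x_n-Sz_n\to0$. Consequently $z_n-Sz_n\to0$ and $x_{n+1}-z_n\to0$.

Let $y\in C$. The right side of (6) tends to $0$ and $\lambda_n\ge a$, so $\limsup G(y,z_n)\le0$. Also $\|z_n-Sy\|\le\|z_n-Sz_n\|+\|z_n-y\|$, so $\limsup D(y,z_n)\le0$. By weak lower semicontinuity and Lemma 3, every weak subsequential limit $w$ of $\{z_n\}_{n\in J}$ lies in $\Omega$, and therefore satisfies $\langle u-p,w-p\rangle\le0$.

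Since $\{z_n\}_{n\in J}$ is bounded and $u_n\to u$, it follows that $\limsup\langle u_n-p,z_n-p\rangle\le0$. Thus (12) gives $\limsup\|z_n-p\|^2\le\varepsilon$. The claim follows because $x_{n+1}-z_n\to0$. □

**Conclusion 4.** $x_n\to p$.

*Proof.* For $m>\min J$, let $n$ be the largest element of $J$ less than $m$. Since $s_{k+1}<s_k$ for $k\notin J$, we have $s_m\le s_{n+1}$. Since $J$ is infinite, $n\to\infty$ as $m\to\infty$. Conclusion 3 therefore gives $\limsup_m s_m\le\varepsilon$. As $\varepsilon>0$ was arbitrary, $s_m\to0$. This proves Theorem 4, and with it Theorem 1. □

The choice $u_n=0$ gives [5, Corollary 11] under the same weaker conditions.

**Corollary 5.** *Let $\Theta,\Phi,S$ and $\alpha_n,\beta_n,\rho_n$ satisfy the hypotheses of Theorem 4. For every $x_0\in C$, the iteration*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\,ST_{\rho_n}\big[(1-\alpha_n)x_n-\rho_n\Phi x_n\big],\quad n\ge0,$$

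*converges strongly to the point of least norm in $F(S)\cap EP$.*
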